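# Constant-factor approximation of timetable-based railway network design on trees with waiting at stations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Railway infrastructure is increasingly planned from a long-term timetable, in which every train has an earliest departure and a latest arrival time. The linear relaxation of this problem is easy to solve, but it may underestimate the required capacity.

We show that on tree networks it does so by at most an absolute constant factor. We assume that trains may wait at stations of unlimited capacity, have the same travelling times, and interact only through line capacities. For arbitrary line capacities of at least one, every fractional timetable can then be rounded so that all trains run, no train is late, and each capacity is exceeded by at most a constant factor. The algorithm is deterministic and polynomial in the size of the time-expanded instance.

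This gives a constant-factor approximation for the total track cost if any number of tracks may be built, also with optional trains and separately timetabled scenarios. On series-parallel networks with prescribed routes, no constant rounding factor exists.

**Keywords:** Network Design, Timetabling, Approximation Algorithms, Packet Scheduling, Robust Optimization

## 1 Introduction

In timetable-based planning, the intended service is fixed first and the infrastructure is chosen to carry it. Friesen et al. [7] model this task on a time-expanded network and prove that it is NP-hard. They solve it on arborescences if all departure times are fixed, note that their argument does not extend to flexible times, and name approximation as their next goal. Sander et al. [14] give a related model in which the number of tracks is chosen and trains may dwell at stations of unlimited capacity. Bhaskar et al. [4] approximate the makespan of trains in a given network.

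The underlying scheduling question is known from packet routing. Leighton, Maggs and Rao [9] obtain a constant factor in every network by allowing packets to arrive later, which a timetable does not permit. Deciding whether given capacities suffice to meet a deadline is NP-hard even on trees [10].

Work on individual release times and deadlines has concentrated on delivering as many packets as possible. Adler et al. study lines [2] as well as trees and meshes [1], with logarithmic guarantees if packets may wait. On lines, Räcke and Rosén [11] obtain an $O(\log^* n)$-approximation. Even, Medina and Rosén [6] obtain a constant on lines if deadlines may be missed by $O(\log n)$ steps. All these algorithms reject packets.

In network design, every mandatory train has to run on time. To our knowledge, the best previous guarantee for this, even on a path, is randomized rounding [13]. It exceeds the capacities by a factor $O(\log n/\log\log n)$, where $n$ is the size of the time-expanded network. For routing in general directed graphs this is essentially optimal [5].

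We reduce this factor to a constant on all trees, in the model with waiting described in Section 2. This gives the approximation asked for in [7] for that model, on a class that contains the arborescences.

Several of our tools come from earlier work. The change of time coordinates is standard [6, 11], and shrinking windows with summable losses goes back to [9]. We use exponential weights as in [3, 12] and the Monge property of grid distances as in [15]. The separation of even and odd generations in Lemma 2 resembles Gyárfás' colouring of overlap graphs [8], and the ordering in Lemma 6 resembles that of quasi-uniform sampling [16]. The main new step is Lemma 6, which couples all time scales so that their losses do not multiply.

Section 2 defines the problem and Section 3 gives its relaxation. Section 4 proves the results for trees and the lower bound for series-parallel graphs. Section 5 lists open questions.

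## 2 Problem definition and notation

Stations are nodes and lines are arcs $e\in E$. Each arc has a positive integer travelling time, which is the same for all trains. The network is a *tree network* if identifying opposite arcs and forgetting directions gives a tree. Routes are then unique.

Each train $v\in V$ has an origin, a destination, an earliest departure time and a latest arrival time. A *run* specifies the time steps at which the train enters the arcs of its route, consistently with these times and the travelling times. A train may wait at any station, and stations have unlimited capacity. In the time-expanded network of [7], this amounts to adding waiting arcs.

A *timetable* chooses a run for each train. For a given integer $\widetilde t\ge1$, it *respects* capacities $c=(c_e)$ if at most $c_e$ trains enter $e$ during any $\widetilde t$ consecutive steps. A *fractional timetable* chooses a probability distribution on the runs of each train. It respects $c$ if these bounds hold in expectation.

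We do not model connections or headways that depend on the pair of trains. A common headway $\widetilde t$ on $c_e$ parallel tracks is covered, since the trains can use the tracks cyclically.

In the *track design problem* we build any number $y_e\in\mathbb N_0$ of tracks on each arc. A track on $e$ costs $k_e\ge0$ and provides capacity $\widetilde c_e\ge1$. We seek a cheapest network with a timetable that respects its capacities. All tracks count towards the cost. If existing tracks were free, recognizing cost zero would already be NP-hard [10].

"Polynomial" refers to the size of the input together with the time-expanded network. All constants in $O(\cdot)$ are absolute.

## 3 Linear Programming Formulation

For each train $v$ we send a flow of value $z_v=1$ through the time-expanded network of its runs. Let $x_{v,e,t}$ be the amount that enters $e$ at time $t$. The variables $y_e\ge0$ are real.

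*Objective function.* We minimize $\sum_e k_ey_e$.

*Capacity.* For every arc $e$ and time $t_0$ we require

$$\sum_{v\in V}\ \sum_{t=t_0}^{t_0+\widetilde t-1}x_{v,e,t}\le \widetilde c_e\,y_e .$$

*Used lines.* We require $y_e\ge z_v$ for each arc $e$ on the route of $v$.

### 3.1 Robust Extension of the Model

In the robust problem, $V$ is partitioned into scenarios. Each scenario receives its own timetable on the common network, so the capacity constraints are imposed for each scenario separately. An optional train $v$ may be omitted at a penalty $k_v\ge0$. For such a train we allow $z_v\in[0,1]$ and add $k_v(1-z_v)$ to the objective.

## 4 Approximability

**Theorem 1.** *There is an absolute constant $C$ with the following property in the model of Section 2. If a fractional timetable on a tree network respects real capacities $c_e\ge1$, then some timetable for the same trains and time windows respects the capacities $Cc_e$. It can be found in deterministic polynomial time.*

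**Theorem 2.** *In the same model, the robust track design problem on tree networks has a deterministic polynomial-time $(2C+2)$-approximation.*

*Proof.* Solve the linear program. Omit the trains with $z_v<1/2$, which at most doubles the penalties, and scale the other flows to value one. Each arc that is still used has $y_e\ge1/2$. On these arcs, every scenario respects the capacities $2\widetilde c_ey_e\ge1$. By Theorem 1, $\lceil 2Cy_e\rceil\le(2C+2)y_e$ tracks suffice for every scenario. Unused arcs receive no tracks. ∎

We derive Theorem 1 from a statement about arborescences. From now on, paths are directed.

A *request* $(P,W)$ consists of a path $P$ and a *window* $W$, which is an interval of integers called *slots*. A *schedule* for it is a map $\gamma$ from the arcs of $P$ to $W$ that is nondecreasing along $P$. The *load* of $(e,j)$ is the number of requests with $\gamma(e)=j$. Fractional schedules and their loads are defined by distributions, as before. "Load at most $c$" means load at most $c_e$ on every pair $(e,j)$.

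**Theorem 3.** *If requests on an arborescence have a fractional schedule with load at most $c$, where all $c_e\ge1$, then a schedule with load $O(c)$ can be found in deterministic polynomial time.*

*Proof of Theorem 1.* Root the tree. Each route first climbs and then descends. If both parts are nonempty, let $t$ be a median of the arrival time at the turning node. Replace the train by a climbing train with latest arrival $t$ and a descending train with earliest departure $t$. Condition their distributions on this arrival time being at most $t$ and at least $t$, respectively. The result respects $2c$. Reversing arcs and time turns climbing trains into descending ones, so it suffices to treat an arborescence.

Let $\delta(e)$ be the travelling time from the root to the start of $e$. A train that enters $e$ at time $t$ has *reduced time* $t-\delta(e)$. Its runs are exactly the nondecreasing sequences of reduced times in some interval $[a,b]$.

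Assign reduced time $s$ to slot $\lfloor s/\widetilde t\rfloor$. This gives requests with fractional load at most $2c$. Apply Theorem 3 and realize slot $j$ by the reduced time $\max\{a,j\widetilde t\}$. Any $\widetilde t$ consecutive steps meet at most two slots, so the timetable respects $O(c)$. ∎

For a fractional schedule of a request, put $\gamma^u(e)=\min\{j:\Pr[\gamma(e)\le j]\ge u\}$. Each $\gamma^u$ is a schedule, and it is nondecreasing in $u$. Choosing $u\in(0,1]$ uniformly reproduces the loads. We always take fractional schedules in this form.

To *cut* a request means to divide its path into consecutive pieces and to give them disjoint subwindows in the same order. Any schedules of the pieces combine into a schedule of the request. We will cut requests until all windows have constant length, while the fractional load remains $O(c)$.

### 4.1 Grouping the paths

Let $F$ be a family of paths in an arborescence, and let $N(e)$ of them contain $e$. Fix an integer $m\ge2$ and put $L=m^6$.

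**Lemma 1.** *Each member of $F$ can be given a possibly empty prefix, its head, and the members with nonempty heads can be partitioned into layers, such that:*

1. *The heads of a layer lie on one path, and no arc lies in more than $2L$ of them.*
2. *Each arc $e$ is met by the heads of at most $2N(e)/L$ layers.*
3. *At most $L$ members contain $e$ outside their heads.*

*Proof.* Call a path *heavy* if more than $L$ members contain it. The head of a member is its longest heavy prefix. Among the members that contain $e$ outside their heads, take one that starts closest to $e$. All of them contain its prefix ending with $e$, which is not heavy. This proves 3.

For a heavy arc $e$, let $Q_e$ be the longest heavy path ending with $e$. Every heavy arc with a heavy successor chooses such a successor $e'$ for which $Q_{e'}$ starts closest to the root. This partitions the heavy arcs into chains. Prolong each chain backwards by $Q_f$, where $f$ is its first arc, and call the result a *spine*. Each head lies on the spine whose chain contains its last arc. Assign it to this spine.

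Fix $e$ and consider the subtree formed by the heavy paths that start with $e$. If a spine contains $e$, its chain meets this subtree. If an arc of the subtree has a successor in the subtree, its chosen successor lies in the subtree as well. Hence the chain contains a leaf arc of the subtree. Different leaf arcs are reached by disjoint sets of more than $L$ members through $e$. Thus $e$ lies on at most $N(e)/L$ spines.

On each spine, repeatedly remove an inclusion-minimal set of heads that covers all arcs of the remaining heads. Such a set covers each arc at most twice. An arc in $n$ heads is met only by the first $n$ sets. Merge each $L$ consecutive sets into a layer. The arc then meets at most $n/L+1$ layers of this spine, and summing over the spines proves 2. ∎

Now let at most $D\ge1$ nodes of each member be *marked*. The marks may depend on the layers. Put

$$g(e)=m^6+N(e)\log(mD)/m .$$

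**Lemma 2.** *Each member can be given a core, which is a subpath of its head, and $F$ can be partitioned into groups of two kinds.*

- *A **bundle** consists of at most $m$ members with the same nonempty core.*
- *A **nest** is a single member with empty head, or a subset of a layer. Its cores equal its heads, and no arc lies in more than $m$ of them. If two cores share an arc, one lies **inside** the other: it is contained in it and contains no mark of the other member.*

*For every path $Q$ with last arc $e$, only $O(g(e))$ groups have a core containing $e$, and only $O(g(e))$ members contain $Q$ while their cores do not.*

*Proof.* Consider one layer. Let $U_{-1}=\emptyset$, and let $U_0$ consist of the two ends of its spine. *Generation* $t$ consists of the heads that contain a node of $U_t$ but none of $U_{t-1}$. To obtain $U_{t+1}$, add to $U_t$ the ends of these heads and the marks on them. Also add one interior node of every gap of $U_t$ that has one. Every head then belongs to some generation.

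Generation 0 forms one *cluster*. For $t\ge1$, a cluster consists of the heads of generation $t$ in one gap of $U_{t-1}$. A head of generation $t-1$ that reaches into this gap contains its first or last arc, so there are at most $4L$ of them. The gap therefore contains $O(LD)$ nodes of $U_t$, and every cluster has $O(L^2D)$ heads.

Put $K=m^5$. A head is *thin* if one of its arcs lies in at most $K$ heads of its cluster, and *thick* otherwise. A thin head through $e$ contains the nearest such arc on one side of $e$, possibly $e$ itself. Hence at most $2K$ thin heads of a cluster contain $e$. Colour the thin heads of each cluster with $2K$ colours so that heads of equal colour share no arc.

Group the thin heads of the layer by colour and by the parity of their generation. If two heads of a group share an arc, their generations differ by at least two. The later one then avoids the ends and marks of the earlier one, so it lies inside. Let the depth of a head be the number of other heads of its group that contain it. Split each group by $\lfloor\text{depth}/m\rfloor$. This gives nests. Over all layers, at most $4K\cdot 2N(e)/L+N(e)/m=9N(e)/m$ of them meet $e$.

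Split the thick heads of a cluster into *cliques*, that is, sets with a common arc. To do so, remove the heads that contain a median first arc and recurse on both sides. Each arc meets $O(\log(mD))$ cliques of the cluster. At most $N(e)/K$ clusters have a thick head through $e$, so $e$ meets $O(N(e)\log(mD)/m^5)$ cliques in total.

Sort each clique by first arcs and divide it into at most $m^2$ consecutive batches of at most $2m^4$ heads. Shorten each head so that it starts with the latest first arc of its batch. Do the symmetric operation for last arcs. The results are the cores, and they retain the common arc. A clique has at most $m^4$ different cores. Split the members with equal cores into as few bundles as possible. Then $O(g(e))$ bundles have a core containing $e$.

Finally, suppose a member contains $Q$ but its core does not. In at most $L$ cases, $e$ lies outside its head. Otherwise its head contains $Q$ and is thick, and either the first arc of $Q$ was removed from its front or $e$ was removed from its back. In each clique, each of these events affects at most one batch. This gives $O(g(e))$ members. ∎

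### 4.2 From counts to schedules

A *flow* $f$ in a window $W$ is a nonnegative combination of paths with schedules in $W$. Let $f(Q)$ be the total weight of its paths that contain $Q$. A family of paths is *dominated by $f$ with error $\tau$* if, for every path $Q$ with last arc $e$, at most $f(Q)+\tau_e$ members contain $Q$. An *$H$-block* is a window $[aH,(a+1)H)$ with $a\in\mathbb Z$.

**Lemma 3.** *Let $H=2^h$ with $h\ge10^4$. Consider windows $W$ that are unions of $H$-blocks. For each of them, let a family $F_W$ be dominated by a flow $f_W$ in $W$ with error $\tau^W$. Suppose that $\sum_W f_W$ has load at most $c$. Suppose also that, for each $H$-block, the errors of the windows ending with this block sum to $O(c_eH^{0.9975})$.*

*Then the requests $(P,W)$ with $P\in F_W$ have a fractional schedule whose load on each $(e,j)$ exceeds that of $\sum_W f_W$ by at most $O(c_e/h)$.*

*Proof.* We first clear the last $w=2^{\lceil 0.999h\rceil}$ slots of each window. Choose $\Delta$ uniformly among the $\Omega(h)$ values $2w,4w,\dots,H$. In each schedule of $f_W$, take the suffix that uses the last $\Delta$ slots of $W$. Move it to one uniformly chosen slot in the first half of these $\Delta$ slots.

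This preserves monotonicity and all numbers $f_W(Q)$. A given slot receives load for only one value of $\Delta$, and then at most $c_e\Delta/(\Delta/2)=2c_e$. Its load therefore grows by $O(c_e/h)$.

Fix $W$, write $f$ for the modified flow and $\tau$ for the error, and merge the last $w$ slots into one slot $*$. We claim that $F_W$ has a fractional schedule with at most the load of $f$ on the other slots and load at most $\tau_e$ on $(e,*)$. Replacing $*$ by a uniformly chosen one of the last $w$ slots then adds $O(c_eH^{0.9975}/w)=O(c_e/h)$ over all windows, as required.

Give the pairs $(e,j)$ arbitrary lengths $\ell(e,j)\ge0$. Let $d(Q)$ be the least length of a schedule of $Q$, with $d(\emptyset)=0$, and let $\ell(f)$ be the total length of $f$. By Farkas' lemma it suffices to prove

$$\sum_{P\in F_W}d(P)\le \ell(f)+\sum_e\tau_e\,\ell(e,*).$$

Let $Q'$, $Q''$ and $Q^\circ$ arise from $Q$ by deleting its last arc, its first arc, and both. Put

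$$\nu(Q)=d(Q)+d(Q^\circ)-d(Q')-d(Q'').$$

Then $\nu(Q)\ge0$. For a single arc this is clear. Otherwise take shortest schedules $\gamma$ of $Q$ and $\gamma^\circ$ of $Q^\circ$. Their pointwise maximum on $Q^\circ$, preceded by the first slot of $\gamma$, is a schedule of $Q'$. Their minimum, followed by the last slot of $\gamma$, is a schedule of $Q''$. The total length is unchanged.

Telescoping gives $d(P)=\sum_{Q\subseteq P}\nu(Q)$, where the sum is over nonempty subpaths. If $P_e$ is the path from the root that ends with $e$, it follows that

$$\sum_{Q\text{ ending with }e}\nu(Q)=d(P_e)-d(P_e')\le\ell(e,*).$$

Domination now yields

$$\sum_{P\in F_W}d(P)\le\sum_Q\nu(Q)f(Q)+\sum_e\tau_e\,\ell(e,*).$$

The first sum on the right is the weighted sum of $d(P)$ over the paths of $f$, which is at most $\ell(f)$. ∎

### 4.3 Cutting requests with a common window

**Lemma 4.** *Let fractionally scheduled requests have a common window, divided into intervals $J_1,\dots,J_R$. Let $f_i$ be the flow formed by the parts of their schedules in $J_i$. For every $m\ge2$, the requests can be cut into pieces with windows $J_i$ such that the pieces in $J_i$ are dominated by $f_i$ with error*

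$$O\big(g(e)\sqrt{m\log(mR)}\big),\qquad\text{where }D=m(R+1).$$

*Proof.* The values $u$ for which $\gamma^u$ maps all of $Q$ into $J_i$ form an interval. Restricting $u$ to $\{1/m,\dots,1\}$ therefore changes $f_i(Q)$ by at most $N(e)/m$. Mark the ends of all resulting parts and apply Lemma 2. It suffices to bound the error within each group, counting only members whose cores contain $Q$.

In a bundle, choose $u$ independently for each member and cut according to $\gamma^u$. As $i$ and $Q$ vary, there are $O(Rm^2D^2)$ different counts. Each is a sum of at most $m$ independent indicators. By Hoeffding's inequality, some choice has error $O(\sqrt{m\log(mR)})$ in all counts. It can be found deterministically as in [12].

In a nest, proceed from the outside inwards and put each path entirely into one $J_i$. Consider a member $p$ and the members that it lies inside. Each of their schedules maps the whole core of $p$ into a single interval. Hence there is an $i$ such that the number of these members already put into $J_i$ is at most the expected number that map the core of $p$ into $J_i$. Put $p$ there. Members with empty cores are placed arbitrarily.

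For given $Q$ and $i$, consider the innermost member put into $J_i$ whose core contains $Q$. The choice made for it shows that the error in the nest is at most one. ∎

### 4.4 Cutting near the ends of a window

Lemma 3 needs windows that are aligned to long blocks. An arbitrary window is a union of aligned intervals, but these become shorter towards its ends. We have to treat all their lengths at once. We use the following estimate for exponential weights.

**Lemma 5.** *Let $\lambda=m^{-2/3}$ and $1\le B\le m^{1/6}$. Consider $n$ counters $z_1,\dots,z_n$, initially zero, with weights $w_i=\exp(\lambda z_i)/n$. In each of at most $m$ steps, a charge $X\in[-B,B]^n$ is added to them. Suppose that each payment $\langle w,X\rangle$, computed before the step, is at most $B$.*

*Then at all times every counter is at most $m^{2/3}\ln(6nm)$, and the payments so far sum to at least $-7B^3m^{2/3}$.*

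*Proof.* Put $\Phi=\lambda^{-1}\sum_i w_i$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$, a step increases $\Phi$ by at most $\langle w,X\rangle+\lambda^2B^2\Phi$. As $m\lambda^2B^2\le1$, we always have $\Phi\le 3(m^{2/3}+mB)\le6mB$. This bounds the counters. Summing the increments shows that the payments total at least $-m^{2/3}-m\lambda^2B^2\cdot6mB$. ∎

For an integer $d$, put $t_{-1}=d$ and $t_h=2^h(\lfloor d/2^h\rfloor-1)$ for $h\ge0$. The *section of level $h$* is $M_h=[t_h,t_{h-1})$. We regard the level as part of the section. The following facts are immediate.

- $M_0$ is one slot. For $h\ge1$, $M_h$ consists of one or two $2^{h-1}$-blocks.
- We have $d-t_h<2^{h+1}$.
- $M_h$ determines $M_{h+1}$, and each $M_{h+1}$ arises from at most two sections of level $h$.

A request is *one-sided* if its window is $[t_k,d)=M_k\cup\dots\cup M_0$ for some $d$ and $k$ of its own. Put

$$\varepsilon_h=2^{-h/200},\qquad \tau_h(e)=\varepsilon_h2^hc_e .$$

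**Lemma 6.** *Let one-sided requests have a fractional schedule with load at most $c$, where all $c_e\ge1$. For a section $M$, let $f_M$ be the flow formed by the parts in $M$ of the requests that have this section. The requests can be cut into regular and diverted pieces, whose windows are sections, such that for every section $M$ of level $h$:*

1. *The regular pieces in $M$ are dominated by $4f_M$ with error $O(\tau_h(e))$.*
2. *Each arc $e$ lies in $O(\tau_h(e))$ diverted pieces in $M$.*

*The same holds for the mirrored sections $[t'_{h-1},t'_h)$, where $t'_{-1}=d'$ and $t'_h=2^h(\lceil d'/2^h\rceil+1)$.*

*Proof.* Quantities that belong to a request are written without an index for it.

**Step 1: Discretization.** Let $\operatorname{lev}_u(e)$ be the level of the section containing $\gamma^u(e)$. In the mirrored case use $\gamma^{1-u}(e)$. In both cases, the level is nonincreasing in $u$ and monotone along the path, and the rest of the proof is the same.

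For $u\in(0,1/2]$, let $u_l$ be $u$ rounded up to a multiple of $2^{-l-1}$. Put $A_{-1}(u)=\emptyset$ and

$$A_h(u)=\{e:\operatorname{lev}_{u_l}(e)\le l\text{ for some }l\le h\},\qquad I_h(u)=A_h(u)\setminus A_{h-1}(u),\qquad S_h=A_h(1/2).$$

The sets $A_h(u)$ are segments at the same end of the path. They grow with $h$ and $u$, and $A_k(u)$ is the whole path. There are at most $2^{h+1}$ different sets $A_l(u)$ with $l\le h$.

If $e\in S_h$, the request uses a section of level at most $h$ on $e$ with probability at least $1/2$. For a fixed section $M$ of level $h$, these sections lie in a fixed set of $2^{h+1}$ slots. The paths $S_h$ of the requests with section $M$ therefore satisfy $N(e)\le2^{h+2}c_e$.

For a path $Q\subseteq S_h$ define the *credit*

$$b_h(Q)=\varepsilon_h+4\,\big|\{u\le1/2:Q\subseteq I_h(u)\}\big|\le3,$$

where $|\cdot|$ is Lebesgue measure. For other $Q$ put $b_h(Q)=0$.

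If $Q\subseteq I_h(u)$, then $\operatorname{lev}_u\ge h\ge\operatorname{lev}_{u_h}$ on $Q$. Outside a set of $u$ of measure $2^{-h-1}$, this implies $\operatorname{lev}_u=h$ on $Q$. Summing over the requests with section $M$ gives, for $e\in Q$,

$$\sum b_h(Q)\le4f_M(Q)+O(\tau_h(e)).\tag{1}$$

**Step 2: One order for all levels.** Put $B_h=3(h+1)/\varepsilon_h$, $m_h=\lceil B_h\rceil^{15}$ and $L_h=m_h^6$. For each section of level $h$, apply Lemma 1 with $m=m_h$ to its paths $S_h$. An empty $S_h$ has an empty head. Two requests are *neighbours at level $h$* if their heads belong to the same layer at this level and share an arc.

Of two neighbours, one head contains the first arc of the other. Hence any $n$ requests form at most $2L_hn$ such pairs, and at most $2^{-h-2}n$ of them have more than $2^{h+4}L_h$ neighbours among them. So one of the $n$ requests has at most $2^{h+4}L_h$ neighbours at every level $h$. Repeatedly placing such a request last, we obtain an order in which each request has at most $2^{h+4}L_h$ earlier neighbours at level $h$.

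On $S_h$, mark the ends of all $A_l(u)$ with $l\le h$. For each earlier neighbour at level $h$, also mark a node common to both heads. Apply Lemma 2. Because of the additional marks, **if two cores of a nest share an arc, the core of the later request lies inside that of the earlier one.**

Each level of a request is now a *nest level* or a *bundle level*. Split every group into at most three, according to whether the next higher level is a nest level, is a bundle level, or does not exist.

Let $g_h$ be the function $g$ at level $h$, and put $Z_h=B_h^3m_h^{2/3}$. We have $\log(m_hD)=O(h+1)$ and $m_h^7=O(2^h)$. Hence $g_h(e)=O((h+1)2^hc_e/m_h)$, and

$$g_h(e)\,Z_h=O(\tau_h(e)).\tag{2}$$

Both $B_h$ and $\tau_h$ change by a bounded factor between consecutive levels.

**Step 3: Counters.** We handle the requests in the order of Step 2. At each of its levels $h$, a request adds a charge $X_h$ to counters of its group. The counters start at zero and have weights as in Lemma 5 with $m=m_h$. The resulting payment $Y_h$ is a function on the arcs that vanishes outside $S_h$. Put $Y_{-1}=0$.

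A nest has one counter for each arc, treated separately with $n=1$. The charge is a function $X_h$ on $S_h$ that will be constant between consecutive marks. We add $X_h(e)$ to the counter of each arc $e$ of the core. By Step 2, all these counters are equal just before the request is handled. Let $\theta_h$ be their common weight, or $1$ if the core is empty. The payment is $Y_h=\theta_hX_h$.

For a bundle, divide the common core into segments at the marks of all members. There is a *piece counter* for each subpath made of whole segments, and a *diversion counter* for each segment. These $O(m_h^2D^2)$ counters have one weight vector $w$. The charge $X_h$ is a vector, and $Y_h(e)=\langle w,X_h\rangle$ for $e\in S_h$.

**Step 4: Cutting one request.** We will define a number $\theta_h>0$ for bundle levels too. One can read $\theta_h$ as the price of level $h$ in units of level $h+1$. Arcs are moved from expensive levels to cheaper higher ones.

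For $l<k$, let $i(l)$ be the first bundle level above $l$, or $k$ if there is none. Put $i(k)=k$. For $l\le h\le i(l)$ put $\pi(l,h)=\theta_l\cdots\theta_{h-1}$, with $\pi(l,l)=1$. Let $r(l)$ be the smallest $h\in[l,i(l)]$ that maximizes $\pi(l,h)$, and put

$$\rho(l,h)=\frac{\pi(l,h)}{\pi(l,r(l))}\in(0,1],\qquad J(h)=\{l<h:i(l)\ge h\}.$$

Each level $l$ receives two functions $\alpha_l^u$ and $\beta_l$ on the arcs. For a nest level,

$$\alpha_l^u(e)=\mathbf 1[e\in I_l(u)],\qquad \beta_l(e)=b_l(e).$$

For a bundle level $l$, we first define two vectors $\mathbf a_l^u$ and $\mathbf b_l$ indexed by its counters.

| Counter | Entry of $\mathbf a_l^u$ | Entry of $\mathbf b_l$ |
|---|---|---|
| Piece counter of $Q$ | $\mathbf 1[Q\subseteq I_l(u)]$ | $b_l(Q)$ |
| Diversion counter at $e$ | $\sum_{l'\in J(l)}\rho(l',l)\,\alpha_{l'}^u(e)$ | $\sum_{l'\in J(l)}\rho(l',l)\,\beta_{l'}(e)$ |

Then we put $\theta_l=\langle w,\mathbf b_l\rangle>0$, $\beta_l(e)=\mathbf 1[e\in S_l]$ and

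$$\alpha_l^u(e)=\begin{cases}\beta_l(e)\,\langle w,\mathbf a_l^u\rangle/\theta_l&\text{if }r(l)=l,\\ \mathbf 1[e\in A_l(u)]&\text{if }r(l)>l.\end{cases}$$

These definitions can be made from the bottom up, since the vectors of a bundle level $l$ involve only the prices $\theta_0,\dots,\theta_{l-1}$. The functions $\alpha^u_l$ and $\beta_l$ vanish outside $S_l$ and change only at ends of sets $A_{l'}(\cdot)$ with $l'\le l$. So the entries in the table are well defined.

Let $u$ be uniform in $(1/4,1/2]$. Induction on $l$, using that $\varepsilon_l$ decreases, gives

$$\mathbb E\,\alpha_l^u\le\beta_l\le3,\qquad 0\le\alpha_l^u\le\beta_l/\varepsilon_l,\tag{3}$$

as well as $\mathbb E\,\mathbf a_l^u\le\mathbf b_l$ and $\mathbf a_l^u\le\mathbf b_l/\varepsilon_l$. We can therefore fix $u\in(1/4,1/2]$ such that $\langle w,\mathbf a_l^u\rangle\le\theta_l$ at the highest bundle level, if there is one.

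Let $j$ be the highest bundle level with $r(j)>j$, or $j=-1$ if there is none. We *send* the arcs of $I_l(u)$ to level $r(\max\{l,j\})$.

- The arcs sent to a nest level $h$ form a regular piece in $M_h$.
- Of the arcs sent to a bundle level $h$, those in $I_h(u)$ form a regular piece in $M_h$. The others form a diverted piece in $M_{h-1}$.

We have $r(l')=r(l)$ whenever $l\le l'<r(l)$, so $r$ is nondecreasing. If level $h$ produces a diverted piece, then $r(h-1)=h$ and nothing is sent to level $h-1$. The pieces thus have distinct windows in the correct order, and we have cut the request.

**Step 5: Charges.** Put $s_k=1$ and $s_l=s_{i(l)}\,\rho(l,l)\le1$ for $l<k$. Let $\chi_h$ be the indicator of the arcs sent to $h$. Define

$$X_h=\chi_h-s_h\beta_h+Y_{h-1}\quad\text{at a nest level},\qquad X_h=\mathbf 1[h>j]\,\mathbf a_h^u-s_h\mathbf b_h\quad\text{at a bundle level}.$$

We claim that for $h<k$, with $i=i(h)$,

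$$Y_h=\sum_{l\in J(h+1)}\rho(l,h+1)\Big(\mathbf 1[i>j,\ r(l)\le h]\,\alpha_l^u-s_i\beta_l\Big).\tag{4}$$

At a bundle level, $J(h+1)=\{h\}$ and $s_h\theta_h=s_i\rho(h,h+1)$. Moreover, $h>j$ holds exactly if $i>j$ and $r(h)=h$, and then $\rho(h,h+1)=\theta_h$. This gives (4).

At a nest level, $\chi_h$ is zero if $i\le j$. Otherwise it is the sum of the $\alpha_l^u$ with $l\in J(h)\cup\{h\}$ and $r(l)=h$. These $l$ have $\rho(l,h)=1$. By induction we obtain

$$X_h=\sum_{l\in J(h)\cup\{h\}}\rho(l,h)\Big(\mathbf 1[i>j,\ r(l)\le h]\,\alpha_l^u-s_i\beta_l\Big),\tag{5}$$

also for $h=k$. Multiplying by $\theta_h$ gives (4).

By (5), the charges of nests are constant between marks, as promised. By (3), (4) and (5), all charges at level $h$ lie in $[-B_h,B_h]$, and so do the payments $Y_h$ for $h<k$. At a bundle level $h$, let $\chi'_h$ be the indicator of the diverted piece it produces. Comparing (4) with the table shows that

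$$\text{the diversion counter at }e\text{ is charged }\chi'_h(e)+Y_{h-1}(e).\tag{6}$$

Next we show that $Y_k\le0$. If $k$ is a bundle level, this follows from the choice of $u$. Otherwise (5) reads

$$X_k=\sum_{l\in J(k)\cup\{k\}}\rho(l,k)(\alpha_l^u-\beta_l),$$

and $\rho(l,k)=\min_{l\le l'\le k}\pi(l',k)$ is nondecreasing in $l$. The only bundle level that can occur in this sum is the highest one. Its term is nonpositive, by the choice of $u$ or because $A_l(u)\subseteq S_l$.

For a given arc $e$, at most one nest level $l$ in the sum has $\alpha_l^u(e)=1$. For this $l$ and every $u'\le1/4$, the arc lies in some $I_{l'}(u')$ with $l'\ge l$. Hence $\sum_{l'\ge l}\beta_{l'}(e)\ge1$, and $X_k(e)\le0$ follows.

Lemma 5 therefore applies to every bundle and to every counter of a nest. At all times, each counter of level $h$ is at most $O(Z_h)$, and the associated payments so far sum to at least $-O(Z_h)$.

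**Step 6: Counting the pieces.** Fix a section $M$ of level $h$ and a path $Q$ with last arc $e$. Let $\mathcal P$ consist of all requests with section $M$ for which $h$ is a nest level, or of all for which it is a bundle level.

In any group, consider the members whose cores contain $e$, in the order of Step 2. Those whose cores contain all of $Q$ form an initial part of this sequence. So the bounds of Step 5 apply to their charges and payments.

For $h\ge1$, the splitting in Step 2 makes $\mathcal P$ a union of groups of level $h-1$, taken from at most two sections. By Lemma 2 and (2),

$$\sum_{\substack{p\in\mathcal P\\ Q\subseteq\text{ core of }p\text{ at level }h-1}}Y_{h-1}(e)\ \ge\ -O(\tau_h(e)).\tag{7}$$

For $h=0$ this sum is empty.

Call a request of $\mathcal P$ *exceptional* in either of two cases.

- For $l=h$ or $l=h-1$, the path $S_l$ contains $Q$ but its core does not.
- Level $h$ is a nest level, its core contains $Q$, and $Q$ contains one of its marks at this level.

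In each nest, the second case can only apply to the innermost member whose core contains $Q$. There are thus $O(g_h(e)+g_{h-1}(e))$ exceptional requests. Each contributes $O(B_h)$ in absolute value to the sums below, so by (2) they contribute $O(\tau_h(e))$ together.

*Regular pieces of bundles.* If the core of a bundle contains $Q$, use the piece counter of the segments that meet $Q$. It equals the number of regular pieces of the bundle that contain $Q$, minus $\sum s_hb_h(Q)$. Summing over the bundles gives at most $\sum b_h(Q)+O(\tau_h(e))$ pieces containing $Q$.

*Regular pieces of nests.* A regular piece lies in $S_h$. Let a request with $Q\subseteq S_h$ not be exceptional. Then $\beta_h(e)=b_h(Q)$, and $Y_{h-1}(e)=0$ unless the request occurs in (7). Moreover,

$$\chi_h(e)\le X_h(e)+b_h(Q)-Y_{h-1}(e).$$

The charges $X_h(e)$ of the members whose cores contain $Q$ sum to at most $O(g_h(e)Z_h)$. With (2) and (7), we again obtain at most $\sum b_h(Q)+O(\tau_h(e))$ pieces containing $Q$. Together with (1), these two cases prove statement 1.

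*Diverted pieces.* Take $Q=\{e\}$ and sum (6) over the bundles of $M$ whose cores contain $e$. The diversion counters at $e$ total at most $O(\tau_h(e))$. By (7), $\sum\chi'_h(e)=O(\tau_h(e))$. All diverted pieces in a section of level $h-1$ come from the same section of level $h$. This proves statement 2. ∎

### 4.5 Rounding on Arborescences

*Proof of Theorem 3.* Put $h_0=10^4$, $h_{i+1}=\lceil1.001\,h_i\rceil$ and $H_i=2^{h_i}$. Then $h_{i+1}\le1.0011\,h_i$, and $\sum_i1/h_i$ converges. A window has *stage* $i$ if it is a union of $H_i$-blocks and has length at most $8H_{i+1}$. It is *short* if its length is at most $8H_1$.

*Aligning the windows.* Let $[d',d)$ be a window that is not short, and choose $k$ with $2^{k+2}\le d-d'<2^{k+3}$. Then $t'_k<t_k$. Cut the request into up to three pieces with windows $[d',t'_k)$, $[t'_k,t_k)$ and $[t_k,d)$.

The first piece consists of the arcs with $\gamma^{1/3}(e)<t'_k$. The last consists of the remaining arcs with $\gamma^{2/3}(e)\ge t_k$. Schedule the three pieces by $\gamma^u$, with $u$ uniform in the first, second and last third of $(0,1]$, respectively. The load is at most $3c$. The middle window has stage $i$, where $h_i\le k<h_{i+1}$.

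Apply Lemma 6 to the last pieces, and its mirrored version to the first pieces. A section of level $h\in(h_i,h_{i+1}]$ has stage $i$. In each application, at most two sections per level end at a given slot. Their errors over these levels sum to

$$O(c_eH_{i+1}^{0.995})\le O(c_eH_i^{0.9975}).$$

We apply Lemma 3 for each $i$. The flows $4f_M$ have total load $O(c)$. The regular pieces of all levels above $h_0$ therefore receive a fractional schedule with load $O(c)+O(c)\sum_i1/h_i=O(c)$.

Schedule every other piece in one uniformly chosen slot of its section. Each slot lies in $O(1)$ sections per level. The diverted pieces thus have load $O(c)\sum_h\varepsilon_h=O(c)$. The regular pieces of the constantly many levels up to $h_0$ have load $O(c)$ as well.

Now every request is short or has been assigned a stage, and the fractional load is $O(c)$.

*Shrinking the windows.* Treat the stages $i\ge1$ in decreasing order. Let the current load be at most $\kappa c$, with $\kappa\ge1$. For each window of stage $i$, apply Lemma 4 to its requests and its $H_i$-blocks, with $m=\lceil H_{i+1}^{1/7}\rceil$. Since $N(e)\le8\kappa c_eH_{i+1}$, the error is $O(\kappa c_eH_{i+1}^{0.93})$.

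An $H_i$-block lies in at most $(8H_{i+1}/H_i)^2$ windows of stage $i$. Adding their pieces, flows and errors, we obtain for each block the error

$$O(\kappa c_eH_{i+1}^{0.94})\le O(\kappa c_eH_{i-1}^{0.9975}).$$

The flows together have exactly the load of the requests that were cut. By Lemma 3 with $H=H_{i-1}$, replacing these requests by their pieces multiplies $\kappa$ by at most $1+O(1/h_{i-1})$. The pieces have stage $i-1$. The product of these factors over all stages is bounded.

*Short windows.* At the end all windows are short, and $\kappa=O(1)$. Schedule each request entirely in the first slot of its window. The requests now using $(e,j)$ had all their fractional load on $e$ in the slots $[j,j+8H_1)$. Hence there are at most $8H_1\kappa c_e=O(c_e)$ of them.

*Running time.* A request never has more pieces than arcs. After each round of cuts, we recompute a fractional schedule with smallest $\kappa$ by linear programming. Each request has polynomially many different schedules $\gamma^u$, so all choices above take polynomial time.

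In Lemma 5, it suffices to compute the weights within a factor $1\pm\lambda$. This changes a payment by at most $\lambda^2B\Phi$, which is of the order of the error term already present. It therefore affects only the constants. ∎

### 4.6 Series-parallel graphs

The other graph class studied in [7] is that of series-parallel graphs. There, routes can be prescribed by VIA-nodes, that is, by stations a train has to pass. Fixed routes alone are not enough for Theorem 1.

**Theorem 4.** *For every $k\ge2$ there is a series-parallel network with $n=k^{O(k)}$ arcs, unit travelling times, prescribed routes and $\widetilde t=1$, such that a fractional timetable respects unit capacities, while in every timetable $k=\Omega(\log n/\log\log n)$ trains enter some arc simultaneously.*

*Proof.* Take $k^2$ trains. For each set $X$ of $k$ trains, form a parallel composition of paths with two arcs. One path is shared by $X$, and every other train has a path of its own. A *round* is the series composition of these graphs over all $X$. The network consists of $k^3$ rounds in series.

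All trains may leave the source at time zero and must reach the sink with a delay of at most $k-1$. Giving each train a uniformly random constant delay in $\{0,\dots,k-1\}$ respects unit capacities.

In any timetable, the delay of a train changes at most $k-1$ times. Hence there is a round in which no delay changes. Some $k$ trains have equal delay in this round, and they enter their shared path simultaneously. ∎

## 5 Conclusion and Outlook

On tree networks with unlimited waiting at stations and common travelling times, the linear relaxation determines the required line capacities up to a constant factor. This factor does not depend on the size of the network, the time horizon, the capacities or the number of scenarios. No mandatory train is cancelled and no train is late.

Our constant is very large, and we have not tried to reduce it. The proof uses waiting in an essential way. It remains open whether a constant factor is possible without waiting, with limited station capacities, or with connections between trains.
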